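# The Limits of Max-and-Min Auditing with Duplicates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nabar, Marthi, Kenthapadi, Mishra and Motwani gave a polynomial-time online auditor that protects a duplicate-free database against full disclosure by max and min queries. They asked for an efficient auditor that allows duplicates. We show that, unless P = NP, none has comparable worst-case utility, even if each value may occur only twice.

Call a query sequence *harmless* if a simulatable auditor that denies only unsafe queries answers all of it. On n records, a polynomial-time simulatable auditor can answer the first K log n queries of every harmless sequence, for any constant K. Under the Exponential Time Hypothesis (ETH), no deterministic private one can guarantee ω(log n) answers out of ⌊n/3⌋. This holds even when the actual data are distinct and each query touches at most eight records. With unrestricted duplicates, the bound extends to randomized auditors under randomized ETH.

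We also show that deciding whether a query is safe is Θ₂ᵖ-complete, even after a harmless sequence. Finally, if each value may occur a fixed number d ≥ 2 of times, a private simulatable auditor that answers all harmless sequences needs an audit trail of Ω(nᵈ) bits, and O(nᵈ) bits plus O(n) stored answers suffice.

## 1. INTRODUCTION

A statistical database holds a sensitive value xᵢ for each of n individuals and releases only aggregates of these values. A payroll database, for instance, may report the highest salary in one department and the lowest in another. An *online auditor* receives such queries one at a time and either answers each exactly or denies it. Its task is to ensure that no xᵢ can ever be deduced. Since a denial can itself be revealing, the auditor is required to be *simulatable*: its decisions may depend only on what the user already knows [8].

Nabar et al. [10] built a polynomial-time simulatable auditor for mixtures of max and min queries. It denies a query only when some possible answer would disclose a value, and it needs an audit trail of only linear size. Both the running time and the trail size rest on the assumption that no two individuals have the same value. Salaries and ages do repeat, and Section 4 of [10] leaves open whether an efficient auditor exists without the assumption.

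It is easy to encode a satisfiability problem in a *given* list of max and min answers with duplicates. This does not settle the online question, for two reasons. First, an online auditor controls its own history, and it would deny the queries of a direct encoding. Second, an auditor may deny a query whenever it is in doubt, and one might hope that a few extra denials buy efficiency. We address both points, for every bound d ≥ 2 on the number of times a value may occur. Our results are as follows.

- In Section 3 we give an auditor whose running time is exponential only in the number of answered queries. We then show how to build hard histories using nothing but safe queries.
- In Section 4 we show that this auditor is essentially optimal under ETH. On sequences that could safely be answered in full, a deterministic polynomial-time simulatable auditor can guarantee logarithmically many answers and no more. With unrestricted duplicates, and under randomized ETH, random coins and a small constant probability of breach do not help.
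- In Section 5 we show that deciding safety is Θ₂ᵖ-complete on histories that the ideal auditor itself produces. We also show that, unless P = NP, even a non-simulatable polynomial-time auditor must sometimes deny a query in a harmless sequence.
- In Section 6 we show, unconditionally, that the linear audit trail of [10] grows to order nᵈ for fixed d, and to exponential size with unrestricted duplicates.

Every lower bound demands utility only on databases whose values are in fact distinct. The possibility of duplicates is enough to cause the difficulty.

## 2. BACKGROUND

### 2.1 Related Work

Chin [1] studied the detection of compromise by sum, max and min queries. He gave efficient algorithms for max and min queries over duplicate-free data and proved that mixing sum with max is NP-hard. Kleinberg, Papadimitriou and Raghavan [9] proved that offline auditing of sums of Boolean values is coNP-hard, and gave an efficient offline auditor for max queries over the reals.

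Kenthapadi, Mishra and Nissim [8] introduced simulatability and gave a polynomial-time simulatable auditor for max queries alone, with duplicates allowed. The closest work is [10], which handles max and min together without duplicates. It also observes that duplicates allow the answers to unasked queries to be inferred. Our lower bounds exploit such inferences. We know of no earlier lower bound for the online max-and-min problem.

We borrow several ideas. Testing finitely many candidate answers comes from [8, 10]. The attack by two max queries that differ in one record comes from [8]. The direct offline encoding mentioned above is monotone satisfiability [2]. Our encoding uses the NP-hardness of formulas in which each variable occurs twice [4], which we reprove in the form we need. Our gates, in which a record can serve only one of two constraints, resemble the constraint graphs of Hearn and Demaine [3].

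### 2.2 Preliminaries

**Full disclosure.** For d ∈ {1, 2, …, ∞}, let D_d be the set of datasets X ∈ ℝⁿ in which no value occurs more than d times. The user knows that X ∈ D_d. The model of [10] is d = 1, and its open problem is d = ∞. Throughout, "d ≥ 2" includes d = ∞.

A *history* is a list of queries max(Q) or min(Q), with ∅ ≠ Q ⊆ [n], together with their answers. It is *consistent* if some dataset in D_d produces these answers. A value xᵢ is *determined* if it is the same in all such datasets. A consistent history is *secure* if no value is determined.

**Auditors.** An auditor is *simulatable* if each decision depends only on n, the earlier queries and responses, and the current query. It is *private* if its history of answered queries is secure for every dataset in D_d and every query sequence. Auditors are deterministic unless we say otherwise.

A query is *safe* after a history if every consistent answer to it yields a secure history. The *ideal auditor* answers exactly the safe queries. This is the rule that [10] implements for d = 1.

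*Example:* Let d ≥ 2. After max{x₁, x₂} = 9, the query min{x₁, x₂, x₃} is unsafe, because its answer might be 9. After max{x₁, x₂, x₃} = 9, the query max{x₁, x₂, x₄} is unsafe, because a smaller answer would disclose x₃.

**Utility.** A *workload* is a sequence of queries. It is *harmless* on X if each query is safe after the true answers to all earlier ones. An auditor has *guarantee* k(n), for an integer-valued function k, if it answers at least min{T, k(n)} queries of every harmless workload of length T. It may choose which ones. For d = 1, the auditor of [10] answers all T.

**Certificates.** Given a history, let μᵢ be the least answer to a max query containing i, and λᵢ the greatest answer to a min query containing i. If there is no such query, the bound is +∞ or −∞ respectively. Consistency requires λᵢ ≤ μᵢ for all i.

A *certificate* is a partial map w from [n] to ℝ such that:

1. w(i) ∈ {λᵢ, μᵢ} wherever w is defined, and w(i) is defined whenever λᵢ = μᵢ;
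2. every query has a *witness*, that is, a record i in its query set with w(i) equal to its answer;
3. no value is used more than d times.

**Lemma 1.** *Suppose λᵢ ≤ μᵢ for all i. The history is consistent if and only if it has a certificate. In that case, xᵢ is determined to be v if and only if every certificate gives i the value v.*

*Proof.* A record attaining the answer to a query sits at one of its bounds. So restricting a consistent dataset to the records at their bounds gives a certificate. Conversely, a certificate extends to a consistent dataset by giving the unassigned records distinct unused values in their open intervals (λᵢ, μᵢ). Each unassigned record has infinitely many choices. ∎

A certificate for d = 2 is also a certificate for every larger d.

**Complexity tools.** Θ₂ᵖ is the class of problems decidable in polynomial time with nonadaptive queries to an NP oracle. It is closed under complement. We use two published results.

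- *Wagner's criterion* [11]. A language is Θ₂ᵖ-hard if there is a polynomial-time map with the following property. For all 3-CNF formulas φ₁, …, φ₂ₜ in which the satisfiable ones form an initial segment, the image lies in the language exactly when the number of satisfiable formulas is odd.
- *ETH* [5] implies, by the sparsification lemma [6], that for some δ > 0 the satisfiability of 3-CNF formulas with m clauses cannot be decided in time O(2^{δm}). *Randomized ETH* implies the same for bounded-error algorithms.

## 3. AUDITING IN THE PRESENCE OF DUPLICATES

### 3.1 An Exponential-Time Auditor

**Theorem 1.** *For every d, the safety of a query after t answered queries can be decided in time 4ᵗ times a polynomial in the input length. The problem also lies in Θ₂ᵖ.*

*Proof.* The past answers cut ℝ into at most t + 1 open intervals. Two points of one interval are related by an increasing bijection of ℝ that fixes all past answers. Such a bijection preserves D_d and commutes with max and min. It therefore suffices to test the past answers and one point of each interval.

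For each candidate answer, compute the bounds, and discard the candidate if some λᵢ > μᵢ. Then ask whether a certificate exists. Also ask, for each i and each finite v ∈ {λᵢ, μᵢ}, whether some certificate does not give i the value v. These are polynomially many nonadaptive NP questions, and by Lemma 1 they decide safety.

Each question can be answered by dynamic programming. First assign the records with λᵢ = μᵢ. Then scan the other records, assigning one only if it witnesses a query that has no witness yet. Every certificate can be pruned to this form.

The state consists of the set of witnessed queries and, for each answer a, the number of scanned records given the value a. If t_a queries have answer a, this number is at most t_a. So there are at most 2^{t+1} ∏_a (t_a + 1) ≤ 4^{t+1} states. ∎

### 3.2 Installing Constraints by Safe Queries

We now describe a class of constraint systems that a user can place in the history without provoking a denial.

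**Blueprints.** A *blueprint* consists of a set V of records and *levels* 1, …, L. Each level ℓ is a max level or a min level. It has one or two *demands*, which are subsets of V, and a *holder* h_ℓ that lies in each of its demands. Different levels have different holders. Each record occurs in at most one max level and at most one min level.

A *marking* labels some records *high* and some others *low*. The mark of a max level is high, and that of a min level is low. A *solution* is a marking in which every demand contains a record bearing its level's mark. The blueprint is *free* if no record bears the same mark in all solutions. In the language of constraint satisfaction, no record is frozen at a mark [7].

**Installation.** Given a blueprint B, add a new pair of records Z_ℓ, the *anchor*, for each level ℓ. Add a new pair P_C, the *pad*, for each demand C. Put

a_ℓ = ±(2ℓ + 1) and b_ℓ = ±2ℓ,

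with the plus sign for max levels and the minus sign for min levels.

The dataset X_B gives the value a_ℓ to h_ℓ and the value b_ℓ to one record of Z_ℓ. All other records, including any that we add later, get distinct values in (−1, 1) with O(log n) bits each. Thus X_B is duplicate-free. Write f_ℓ for max or min, according to the type of level ℓ.

> **Algorithm 1: Installing a blueprint**
>
> 1. For each level ℓ, ask f_ℓ(Z_ℓ).
> 2. For ℓ = 1, …, L in order, and each demand C of level ℓ, ask f_ℓ(C ∪ P_C ∪ Z_ℓ).
> 3. For each level ℓ and each demand C of level ℓ, ask f_ℓ(P_C ∪ Z_ℓ).

A demand contains no holder of another level of the same type. So the answers on X_B are b_ℓ in steps 1 and 3, and a_ℓ in step 2. Let H_B be the resulting history. It has at most 5L queries and touches at most |V| + 6L records.

The anchors keep the possible max answers away from the possible min answers. The pads make every demand trivial to meet while the demands are being introduced. Step 3 then takes the pads away.

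**Lemma 2.** *Let d ≥ 2.*

*(a) Every dataset consistent with H_B yields a solution of B, by marking v ∈ V high if x_v = μ_v and low if x_v = λ_v.*

*(b) Every solution of B yields a certificate of H_B, valid for d = 2, that assigns no unmarked record of V.*

*(c) If B is free, the installation is harmless on X_B.*

*Proof.* (a) Let C be a demand of level ℓ. After step 3, no record of P_C ∪ Z_ℓ can equal a_ℓ. So some record of C does.

(b) From each demand of level ℓ choose one record bearing the level's mark, and give it the value a_ℓ. Give b_ℓ to either record of Z_ℓ. Every query has a witness, and no value is used more than twice.

(c) Consider one query of the installation, with true answers to its predecessors and an arbitrary consistent answer a to itself. By symmetry, assume it is a max query of level ℓ.

In step 1, no record has two finite bounds. In steps 2 and 3 the query contains Z_ℓ, so a ≥ b_ℓ > 0. Then all upper bounds are positive and all lower bounds are negative. In every case λᵢ < μᵢ for all i. By Lemma 1, it suffices to find, for each record and each value, a certificate for d = 2 that does not give that record that value.

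*Step 1.* The query sets are disjoint pairs, and at most two of them share an answer. We may choose either record of each pair as its witness.

*Step 2.* Each query so far has a pair of its own, either member of which can witness it. This pair is the anchor for a step 1 query and the pad for a step 2 query.

It remains to check that no value answers three queries. For j < ℓ we have a_j < b_ℓ ≤ a, so a_j answers only the one or two step 2 queries of level j. Any other value answers at most one earlier query, and possibly the current one.

*Step 3.* Let the query be max(P_C ∪ Z_ℓ). Step 2 forces b_ℓ ≤ a ≤ a_ℓ. Take any solution and assign values as in (b). This witnesses all earlier queries.

- If a = b_ℓ, the anchor also witnesses the current query.
- If b_ℓ < a < a_ℓ, give the value a to either record of P_C.
- If a = a_ℓ, choose either record of P_C as the witness for demand C, in place of a record of C. It also witnesses the current query.

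No value is used more than twice. Since B is free, and either record of each pair may be chosen, we can avoid any prescribed value at any prescribed record. ∎

### 3.3 Encoding Formulas

Consider a forest of Boolean formulas. Each AND gate has two children, each OR gate has one to three children, and every root is a gate. The leaves are literals, and no literal labels two leaves of the forest.

Call gates at even depth *min gates* and gates at odd depth *max gates*, so that roots are min gates. Insert unary OR gates above leaves where needed, so that every positive leaf has a max parent and every negative leaf has a min parent.

The blueprint of the forest has one record for each gate and one for each variable. A leaf stands for the record of its variable. Each gate g is a level of its own type, with holder g.

- An OR gate has one demand, consisting of g and its children.
- An AND gate has two demands, each consisting of g and one child.

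A gate occurs only in its own level and its parent's, and these have opposite types. A variable occurs in at most one level of each type. So this is a blueprint, and its demands have at most four records. A gate is *released* by a marking if it does not bear its own level's mark.

**Lemma 3.** *(a) In any solution, all released gates are true under a common truth assignment.*

*(b) Let g₁, …, g_s be gates in different trees that are true under a common assignment. Then some solution leaves g₁, …, g_s unmarked, releases no gate outside their subtrees, and marks no variable absent from their subtrees.*

*Proof.* (a) Make exactly the high variables true, and use induction on height. If g is released, each of its demands contains a child bearing the mark of g's level. If that child is a gate, it is released and hence true. If it is a positive leaf, its variable is high. If it is a negative leaf, its variable is low. So each demand of g contains a true child, and g is true.

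(b) Select g₁, …, g_s. Going down, select both children of each selected AND gate and one true child of each selected OR gate. Give each selected child the mark of its parent's level. Selected leaves are true, so no variable receives both marks. Give each unselected gate its own level's mark. The demands of selected gates are met by children, and all other demands are met by holders. ∎

Suppose no single tree contains both a variable and its negation. Then every gate is satisfiable. Lemma 3(b) with s ≤ 1 now gives:

(∗) *Every record of the forest is unmarked in some solution.*

**From 3-CNF to two trees.** Let φ be a 3-CNF formula with m ≥ 1 clauses. Add the clause u ∨ ¬u for each variable u that occurs, so that both signs occur. Introduce a variable e_o for each occurrence o of a literal, and put

F⁺ = ⋀_{clauses K} ⋁_{o in K} e_o,

F⁻ = ⋀_{variables u} [ (⋀_{occurrences o of u} ¬e_o) ∨ (⋀_{occurrences o of ¬u} ¬e_o) ].

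F⁺ says that an occurrence is chosen in every clause. F⁻ says that no two chosen occurrences are complementary. So F⁺ and F⁻ are simultaneously satisfiable exactly when φ is satisfiable. With conjunctions written as binary trees, they form a forest of size O(m) to which (∗) applies.

Let r⁺ and r⁻ be the two roots. Form the blueprint B_φ by adding new records p, p′ and a last max level, with holder p and demands

{p, p′, r⁺} and {p, p′, r⁻}.

Let H_φ be the installed history, and let c = a_L be its largest answer.

**Lemma 4.** *For d ≥ 2, the installation of B_φ is harmless, whether or not φ is satisfiable. Moreover:*

*(a) If φ is unsatisfiable, every dataset consistent with H_φ has max{x_p, x_{p′}} = c.*

*(b) If φ is satisfiable, some X′ ∈ D₂ consistent with H_φ gives the value c to r⁺, and gives values below c to p, p′ and all records outside the installation.*

*Proof.* Any solution of the forest extends to B_φ by marking either p or p′ high. By (∗), B_φ is free, so Lemma 2(c) applies.

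(a) Otherwise Lemma 2(a) gives a solution in which r⁺ and r⁻ are both high, and so both released. By Lemma 3(a), φ is satisfiable.

(b) Apply Lemma 3(b) to the two roots and then mark both high. This solution leaves p and p′ unmarked. The certificate from Lemma 2(b) leaves them unassigned, so it gives c to r⁺. Extend it to a dataset as in Lemma 1, choosing values below c for the unconstrained records. ∎

## 4. UTILITY

An auditor is free to deny any part of the installation. However, the installation is short. We follow it with a long tail of queries, of which a private simulatable auditor can answer two only if φ is unsatisfiable.

**Theorem 2.** *There is a constant κ such that the following holds for every d ≥ 2. Let A be a private simulatable auditor with guarantee k(n) ≤ n/3. Whenever κm ≤ k(n), the satisfiability of a 3-CNF formula with m clauses can be decided in time poly(n) plus one run of A on ⌊n/3⌋ queries over n records.*

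*This holds even if the guarantee is required only on duplicate-free datasets, and only for workloads in which every query set has at most eight records and no answer is implied by the earlier ones.*

*Proof.* Let s be the length of the installation of B_φ. Choose κ so that s + 3 ≤ κm and the installation touches at most κm records. Put T = ⌊n/3⌋. There is room for T further disjoint pairs of records W₁, …, W_T.

Run A on the dataset X_{B_φ}. Submit the installation, regardless of what A denies. Then submit T − s *tail* queries. As long as A has answered no tail query, the j-th tail query is

max({p, p′, r⁺} ∪ W_j).

Once A answers one, say the i-th, the j-th tail query for every j > i is

max({p, p′} ∪ W_i ∪ W_j).

Every tail query has true answer c. We claim that A answers at least s + 2 queries if and only if φ is unsatisfiable.

*Suppose φ is unsatisfiable.* We show that the workload is harmless. The installation is harmless by Lemma 4, so H_φ is secure. Consider the j-th tail query, after true answers to all its predecessors.

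By Lemma 4(a), any consistent answer a satisfies a ≥ c. So the tail changes no bound of an installed record. Every certificate of H_φ gives c to p or p′, since otherwise it would extend to a dataset contradicting Lemma 4(a). It therefore witnesses all earlier tail queries, and also the current one if a = c. If a > c, it becomes a certificate once we give the new value a to either record of W_j.

Thus every certificate of H_φ survives, and no tail record is forced. By Lemma 1 the new history is secure. The workload is harmless, so A answers at least k(n) ≥ s + 2 queries.

*Suppose φ is satisfiable,* and that A answers at least two tail queries. Let the first two be the i-th and the j-th. Run A on the same workload with the dataset X′ of Lemma 4(b).

Every installation query has the same answer on X′ as before. So does the i-th tail query, because x′_{r⁺} = c. All other tail queries before the j-th were denied. By simulatability, A makes the same decisions on X′ up to and including the j-th tail query. It therefore releases

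max({p, p′, r⁺} ∪ W_i) = c and max({p, p′} ∪ W_i ∪ W_j) < c.

These answers determine x_{r⁺} = c, which contradicts privacy. So A answers at most s + 1 queries, and the claim follows.

Finally, every query set has at most 4 + 2 + 2 = 8 records. Each query outside step 3 contains a previously untouched pair, so its answer is not implied by the earlier ones. In step 3, moving a pad record strictly between b_ℓ and a_ℓ changes the current answer and no earlier one. ∎

**Corollary 1.** *Fix d ≥ 2, and consider private simulatable auditors that run in polynomial time.*

*(a) For every constant K, one of them has guarantee ⌈K log n⌉.*

*(b) Unless P = NP, none has guarantee ⌈n^ε⌉ for any ε > 0.*

*(c) Under ETH, none has guarantee ω(log n).*

*Proof.* (a) Use Theorem 1 to answer the safe queries among the first ⌈K log n⌉, and deny all others.

For (b) and (c), we may cap the guarantee at ⌊n/3⌋. For (b), apply Theorem 2 with n polynomial in m.

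For (c), suppose the procedure of Theorem 2 takes time O(n^α). Fix any η > 0 and take n = ⌈2^{ηm}⌉. Since k(n) = ω(log n), we have k(n) ≥ κm for all large m. Satisfiability is then decided in time O(2^{αηm}). As η is arbitrary, ETH fails. ∎

The workload in Theorem 2 depends on the auditor, and the proof uses perfect privacy. For unrestricted duplicates we can remove both features.

**Theorem 3.** *Let d = ∞, and let A be a randomized simulatable auditor that runs in polynomial time. Suppose that:*

- *for every fixed dataset and workload, its answers determine a value with probability at most 1/10;*
- *on every fixed harmless workload of length T over duplicate-free data, it answers at least min{T, k(n)} queries with probability at least 1/2.*

*Under randomized ETH, k(n) is not ω(log n).*

*Proof.* Use the parameters of Theorem 2. Let Y = {y₀, …, y_J} be new records, where J = T − s − 1 ≥ 2. After the installation, ask max({p, p′} ∪ Y). Then ask

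q_j = max{p, p′, y_j} for j = 1, …, J.

Let π be the probability that A answers at least two of the q_j on X_{B_φ}.

Suppose φ is unsatisfiable. The query on Y is safe by the argument of Theorem 2, with Y in place of W_j. Each q_j then has the forced answer c and leaves the set of consistent datasets unchanged. So the workload is harmless. Since k(n) ≥ s + 3, we get π ≥ 1/2.

Suppose φ is satisfiable. Modify X′ by giving y₀ the value c, and giving each other y_j the value c or 0 by an independent fair coin. All queries before q₁ keep their answers.

Fix coins for A under which, on X_{B_φ}, the first two answered q-queries are q_i and q_j. With probability 1/4, the modified dataset gives c to y_i and 0 to y_j. In that event A answers the same two queries and discloses the value of y_i. Averaging over the datasets gives π/4 ≤ 1/10, so π ≤ 2/5.

A constant number of runs distinguishes the two cases with bounded error. The proof concludes as in Corollary 1(c). ∎

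## 5. THE COMPLEXITY OF SAFETY

A query is unsafe if some answer is consistent, which is an NP condition, and forces a value, which is a coNP condition. We show that both conditions contribute to the complexity, as does the choice of the answer.

**Theorem 4.** *For every d ≥ 2, deciding whether a query is safe after a history is Θ₂ᵖ-complete. Hardness holds even for histories produced by harmless workloads on duplicate-free datasets.*

We first build a gadget from two 3-CNF formulas ψ and χ. Construct their trees on disjoint sets of variables. With two new variables e and f, form four trees with roots

R₁ = F⁺_ψ ∧ e, R₂ = F⁻_ψ ∧ f, R₃ = F⁺_χ ∧ ¬f, R₄ = F⁻_χ ∧ ¬e.

To the blueprint of this forest add a *top* max level, with holder p and demands

{p, p′, R₁, R₃} and {p, p′, R₂, R₄}.

We call the result a *block*. By (∗) it is free, even if we use only solutions in which p or p′ is high. The *cut* block is obtained by deleting p and p′. Solutions and freeness are defined for it as before.

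**Lemma 5.** *If neither ψ nor χ is satisfiable, the cut block has no solution. If exactly one is, it has a solution but is not free. If both are, it has a solution and is free.*

*Proof.* A solution marks one of R₁, R₃ high and one of R₂, R₄ high. By Lemma 3(a), these two roots are simultaneously true. The variables e and f rule out the pairs (R₁, R₄) and (R₃, R₂). By Lemma 3, the pair (R₁, R₂) is possible exactly when ψ is satisfiable, and (R₃, R₄) exactly when χ is. This proves the first two claims.

Suppose both formulas are satisfiable. Let σ be the solution obtained by applying Lemma 3(b) to R₁, R₂ and marking both high. Obtain σ′ in the same way from R₃, R₄.

The variables e and f are high in σ and low in σ′. Every other variable is unmarked in σ or in σ′.

A gate g in the tree of R₃ or R₄ bears its own level's mark in σ. So it suffices to release g in some solution. If g lies within F⁺_χ or F⁻_χ, it is satisfiable and shares no variable with R₁ or R₂. We may then apply Lemma 3(b) to g, R₁, R₂ and mark R₁, R₂ high. Any other gate of these two trees lies on the path from the root to its literal of e or f, and is released in σ′. The same argument, with the roles exchanged, covers the trees of R₁ and R₂. ∎

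*Proof of Theorem 4.* Membership is Theorem 1. For hardness, take φ₁, …, φ₂ₜ as in Wagner's criterion. Build block j from φ_{2j−1} and φ_{2j}, and call its two special records p_j and p′_j.

The disjoint union of the blocks is a free blueprint, so its installation is harmless. Number the top levels last, in the order t, …, 1. Their values c₁ > … > c_t then exceed those of all other levels, and consecutive ones differ by 2. Let Z be the anchor of the top level of block t. After the installation, ask

q = max(Z ∪ {p₁, p′₁, …, p_t, p′_t}).

Any consistent answer a lies in [c_t − 1, c₁]. For such an a we still have λᵢ < μᵢ for all i. If a < c_j, neither p_j nor p′_j can equal c_j, and we say that a cuts block j. As in Lemma 2(a), every consistent dataset yields a solution of every cut block.

Conversely, take any solutions of the cut blocks. For each uncut block j, take any solution with p_j or p′_j high. Assign values as in Lemma 2(b), using one such high record for both top demands of each uncut block. There are two cases.

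- If a = c_j for some j, then block j is uncut, and its top witness also witnesses q.
- Otherwise a < c₁, so block 1 is cut. Give the value a to either p₁ or p′₁. Since a ≥ c_t − 1, the only other record that can have been given this value is a single anchor record.

In both cases we obtain a certificate for d = 2.

Hence a is consistent exactly when every cut block has a solution. The choices within pairs are arbitrary and the uncut blocks are free. So the resulting history is secure exactly when every cut block is also free.

Suppose the number of satisfiable formulas is even. By Lemma 5, each block, if cut, has no solution or is free. So q is safe.

Suppose the number is 2j − 1. The answer a = c_j − 1/2 cuts exactly blocks 1, …, j. All of these have solutions, and block j is not free. So q is unsafe.

By Wagner's criterion, unsafety is Θ₂ᵖ-hard, and therefore so is safety. ∎

Letting the auditor inspect the data does not restore the utility of [10], even if we ignore whatever its denials reveal.

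**Theorem 5.** *Let d ≥ 2. Unless P = NP, no private polynomial-time auditor, simulatable or not, answers every query of every harmless workload on duplicate-free data.*

*Proof.* Delete p′ from B_φ and submit the installation of the resulting blueprint.

If φ is satisfiable, there is a solution with both roots high and p unmarked. Together with (∗), this shows that the blueprint is free. The installation is harmless, so the auditor answers all of it.

If φ is unsatisfiable, p is high in every solution, by Lemma 3(a). The full history would then determine x_p, so the auditor denies some query. Thus one run decides satisfiability. ∎

## 6. THE AUDIT TRAIL

We finally bound the memory of an auditor, with no limit on its running time. The auditor keeps a state between queries. It makes each decision from the state and the current query, and it updates the state using the query and the response. The lower bound uses only max queries.

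**Theorem 6.** *Let d ≥ 2 and n ≥ 6. Put m = ⌊n/2⌋ − 1 and r = min{d, ⌊m/2⌋}.*

*(a) A private simulatable auditor that fully answers all harmless workloads on duplicate-free data needs at least $\binom{m}{r}$ bits of state.*

*(b) The ideal auditor can be implemented with a state consisting of the 2n bounds λᵢ, μᵢ and at most $2\sum_{j=1}^{\min\{d,n\}}\binom{n}{j}$ further bits.*

Both counts are Θ(nᵈ) for fixed d, and both are 2^{Θ(n)} for d = ∞.

*Proof.* (a) Fix disjoint pairs of records G₀, …, G_m. Take a duplicate-free dataset whose maximum c lies in G₀.

Every workload of max queries over unions of these pairs is harmless. Indeed, swapping the values within a pair preserves consistency. So if one record of a pair were determined, its partner would be determined to the same value. Lowering one of the two to an unused value would then preserve all answers, a contradiction.

For S ⊆ [m], let Q_S be the union of G₀ and all G_j with j ∈ [m] ∖ S. Let 𝓕 be a family of r-subsets of [m]. Its workload asks max(Q_S) for all S with |S| < r and for all S ∈ 𝓕. Every answer is c.

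Now fix an r-set S and an index j ∈ S, and write G_j = {u, u′}. Consider the test query max(Q_S ∪ {u}).

If S ∈ 𝓕, the queries on Q_S and Q_∅ force the answer c. The test is safe and must be answered.

If S ∉ 𝓕, consider the dataset that gives c to u′ and to one record of each other pair indexed by S, with distinct smaller values elsewhere. It lies in D_d. It is consistent with the history, since no index set in the workload contains S. On this dataset the test has an answer below c. Together with max(Q_{S∖{j}}) = c, that answer determines x_{u′}. So the test must be denied.

The state therefore determines 𝓕, and there are $2^{\binom{m}{r}}$ families.

(b) For each past answer v, let U_v be the set of records that have v as a bound. Store the family 𝓗_v of nonempty subsets of U_v, of size at most d, that meet every query set with answer v.

In a consistent history every past answer is the bound of some record. So the bounds identify the past answers and the sets U_v. Each record lies in at most two of these sets, so one bit per candidate subset gives the stated total.

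A partial map satisfying condition 1 is a certificate exactly when the preimage of each past answer v lies in 𝓗_v. By Lemma 1, the state therefore decides consistency and security. It remains to compute the state after a real or hypothetical answer.

The new bounds λ′ᵢ and μ′ᵢ are immediate, and we may assume λ′ᵢ ≤ μ′ᵢ for all i. Let U′_v be the new sets. A record i ∈ U′_v ∖ U_v lies in no earlier query with answer v. If it lay in such a max query, we would have v ≤ μ′ᵢ ≤ μᵢ ≤ v, and so i ∈ U_v. The case of a min query is symmetric.

Hence, for a past answer v, a set S ⊆ U′_v of size at most d meets all earlier query sets with answer v exactly when S ∩ U_v ∈ 𝓗_v. A new answer has no earlier queries to meet, and the current query is checked directly. ∎

## 7. DISCUSSION AND FUTURE WORK

The auditor of [10] answers every harmless workload in polynomial time with a linear audit trail. Allowing each value to occur twice makes the required trail quadratic and makes the safety test Θ₂ᵖ-complete. Under ETH, it also reduces the guarantee of an efficient deterministic simulatable auditor to a logarithmic number of answers. The computational hardness needs both query types, since max queries alone can be audited efficiently with unrestricted duplicates [8].

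Our bounds concern exact answers, full disclosure and worst-case workloads chosen together with the data. Efficient auditors may still do well on random workloads or on restricted families such as one-dimensional ranges. We also measure utility by counting answered queries, as in [10]. The tail queries of Theorem 2 all have the same true answer, although none of those answers can be deduced in advance. Other measures of utility may behave differently.

Two questions remain within our model. The first is whether Theorem 3, which allows a constant probability of breach, already holds for d = 2. The second concerns non-simulatable auditors. Theorem 5 shows only that an efficient one must make some unnecessary denials, unless P = NP. We do not know how many it must make once the information in its denials is taken into account.
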